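# Trading Passes for Memory in Passive Learning of Symbolic Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Habermehl and Loulergue identify symbolic automata over monotonic algebras from small characteristic samples, with an algorithm that keeps its whole input in memory. We determine how much of this memory can be saved. The learner makes $p$ passes over an arbitrarily ordered list of at most $N$ examples. It knows $N$ and a bound $m$ on the number of transitions of the target. It is *sound* if it gives up rather than return an automaton that contradicts its input.

For $p\ge2$ and any monotonic algebra with at least two letters, we give a sound polynomial-time learner that stores $m^{O(1)}N^{1/(p-1)}$ letters and counters. Its characteristic sample is part of theirs, plus one word encoding the target. The exponent is optimal once $m\ge96p\lceil\log N\rceil$. For large $N/t$, every sound learner, even a randomized one with unlimited time, needs $\Omega(p^{-3}(N/t)^{1/(p-1)})$ bits, *whichever* characteristic samples of at most $t$ words it uses.

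Over the interval algebra, two-state targets with at most $8p+2$ transitions require $\Omega(p^{-3}(N/t)^{1/p})$ bits even without soundness. On the other hand, $4m$ passes suffice with $m^{O(1)}$ letters and counters.

## 1 Introduction

Symbolic finite-state automata (SFA) carry predicates on their transitions, so a small automaton can describe a language over a huge alphabet. In a monotonic algebra the predicates are built from intervals, as for timestamps or ranges of characters.

A passive learner infers an automaton from positive and negative examples. Its usual guarantee is a *characteristic sample* [8,10]: a small set of examples whose presence in a correctly labeled input forces the right answer. Fisman, Frenkel and Zilles [6] obtained this guarantee for SFA over monotonic algebras. Habermehl and Loulergue [9] obtained it with a smaller sample, through an algorithm, SAI, that merges states and splits guards. They mention that the data could also arrive as a stream, and treat the case where it is available in full.

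The distinction matters for large alphabets. The words of their characteristic sample are short, so over a fixed finite alphabet a learner can keep all short examples in memory that does not grow with the input. Over an infinite alphabet every example may be short. Only a few examples are needed, but the learner is not told which.

In this work we find the cost of locating them. Suppose the input has at most $N$ examples and is read $p\ge2$ times, and the target has at most $m$ transitions. We give a deterministic algorithm, SSI (Streaming Symbolic Inference), with memory $m^{O(1)}N^{1/(p-1)}$. Like SAI, it never returns an automaton inconsistent with its input. Its characteristic sample is contained in that of [9], taken with least distinguishing words, except for one word that encodes the target. A variant needs no extra word and uses $4m$ passes with memory $m^{O(1)}$.

Our main result is a matching lower bound for $m\ge96p\lceil\log N\rceil$. A learner that avoids inconsistent outputs and has characteristic samples of at most $t$ words needs $\Omega(p^{-3}(N/t)^{1/(p-1)})$ bits, for large $N/t$. Thus two passes require memory linear in $N/t$, and three passes bring the dependence on $N$ down to a square root. A second lower bound, with exponent $1/p$, needs no consistency requirement and holds for two-state automata over the interval algebra. It shows that $\Omega(m)$ passes are necessary for memory $N^{o(1)}$ with polynomial characteristic samples.

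The difficulty in both bounds is that the designer of the learner chooses the characteristic samples. A sample may even spell out the target, and every hard input must contain it. We construct targets for which *any* small samples can be hidden among one another.

Section 2 fixes the model. Section 3 describes SSI and Section 4 analyzes it. Section 5 proves the lower bounds. Sections 6 and 7 discuss earlier work and open questions.

## 2 Preliminaries

### 2.1 Symbolic Automata

A **monotonic algebra** has a totally ordered domain $(\mathbb D,\prec)$ with a least letter $d_{-\infty}$. Its atomic predicates are the intervals $[a,b[$, where $b$ may be a symbol $d_\infty$ above all letters. The **interval algebra** is the case $\mathbb D=\mathbb N$. We assume that $\mathbb D$ has at least two letters, and write $\mathtt 0$ for $d_{-\infty}$ and $\mathtt 1$ for a fixed larger letter. Logarithms are in base 2, and $[d]=\{1,\dots,d\}$.

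Our **SFA** are deterministic and complete: the guards leaving each state are finitely many nonempty intervals that partition $\mathbb D$. A *language* always means the language of an SFA, and $L(w)\in\{+,-\}$ is the label of $w$ in $L$. Each language has a unique minimal SFA $\mathcal A_L$, whose states are its residuals and whose guards are maximal intervals. Products and minimization take polynomial time [6]. The **size** $|L|$ is the number of transitions of $\mathcal A_L$. No SFA for $L$ has fewer transitions.

We write $<$ for the shortlex order on words. If $x<y$, then $uxv<uyv$. Replacing each letter of a word by the lower bound of the guard it fires preserves its run. Hence every nonempty language has a least word, which can be found in polynomial time.

Let $\mathcal A_L$ have $n$ states, so that $n\le|L|$. Let $\tau_q$ be the least word reaching $q$, and $\delta_{q,q'}$ the least word distinguishing $q$ from $q'\ne q$. These words have length less than $n$. Define
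$$
CS(L)=\{\varepsilon\}\cup\{\tau_q\,a\,\delta_{q',q''}\;:\;(q,[a,b[,q')\text{ a transition of }\mathcal A_L,\ q''\ne q'\},
$$
with every word labeled by $L$. This is a subset of the sample of [9] for our choice of distinguishing words. If $|L|\le m$, it has at most $m^2$ words, all of length less than $2m$.

### 2.2 Automata Learning

A **stream** is a list of at most $N$ labeled, pairwise distinct words, where $N\ge2$. A **$p$-pass learner** is given $N$ and a size bound $m$. It reads the stream letter by letter at most $p$ times, always in the same order. It then returns an SFA or gives up.

**Definition 1.** A learner **identifies** a class $\mathcal C$ **with $t$ examples** if each $L\in\mathcal C$ has a *characteristic sample* $T(L)$ of at most $t$ words, labeled by $L$, with the following property. On every stream that is labeled by $L$ and contains $T(L)$, the learner returns an SFA for $L$ with probability at least $2/3$.

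**Definition 2.** A learner is **sound** if, on every stream, it returns an SFA inconsistent with the stream with probability at most $1/3$.

For deterministic learners, Definition 1 is the usual notion of characteristic sample. Definition 2 weakens the usual demand that the learner always return a consistent automaton.

Our algorithms only copy and compare letters. We measure their memory in **cells**, each holding a letter or an integer of $O(\log(mN))$ bits. In the lower bounds, a learner **uses $s$ bits** if it retains at most $s$ bits after each example. Its computation and random bits are free, and its characteristic samples may depend on $m$, $N$ and $p$.

## 3 Learning SFAs from a Stream

We arrange all languages in a tree of small depth, in which one pass is enough to move one level towards the target. SSI moves down many levels at once by testing, in parallel, nodes that it may need later.

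### 3.1 The Tree of Hypotheses

This subsection adapts learning from least counterexamples [1,11,14], using the merge, promote and split order of SAI.

Fix a language $L$ and a word $w$. Two words $x\le y$ **conflict** if some $v$ satisfies $yv\le w$ and $L(xv)\ne L(yv)$. Algorithm 1 builds an SFA whose states are *red* words. The initial state is $\varepsilon$, and a red word is final when it belongs to $L$. We write $L^w$ for the language of this SFA.

> **Algorithm 1: the approximation $L^w$.**
> Color $\varepsilon$ red and make the pair $(\varepsilon,d_{-\infty})$ pending. While some pair is pending, remove the pair $(u,a)$ with least $ua$ and do the following.
>
> 1. If some red word does not conflict with $ua$, let $r$ be the least such word. Otherwise let $r=ua$, color it red, and make $(r,d_{-\infty})$ pending.
> 2. Let $b$ be the least letter $b\succ a$ such that $r$ conflicts with $ub$, or $d_\infty$ if there is none.
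> 3. Add the transition $(u,[a,b[,r)$. If $b\ne d_\infty$, make $(u,b)$ pending.

**Lemma 1.**

(a) *Algorithm 1 is well defined and runs in polynomial time, given $w$ and an SFA for $L$. Its result depends only on $w$ and on the labels of the words $\le w$. Moreover, $|L^w|\le|L|$.*

(b) *The languages $L^w$ and $L$ agree on all words $\le w$.*

(c) *If $L^w\ne L$, the least word on which they differ belongs to $CS(L)$.*

*Proof.* (a) The words $ua$ are processed in increasing order. So red words are created in increasing order, and $r\le ua$ in step 1.

We show by induction that, in each pending pair $(u,a)$, the letter $a$ is the lower bound of a guard at the state of $\mathcal A_L$ reached by $u$. This is clear for $a=d_{-\infty}$. In step 2, suppose that $r$ conflicts with $uc$ for some $c\succ a$. Let $c'$ be the lower bound of the guard of $\mathcal A_L$ that $c$ fires after $u$. Then $a\preceq c'\preceq c$, and the same suffix shows that $r$ conflicts with $uc'$. Since $r$ does not conflict with $ua$, we have $c'\succ a$. Hence the least $b$ exists and is one of the finitely many lower bounds at that state.

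Red words conflict pairwise, so they reach distinct states of $\mathcal A_L$. Therefore at most $|L|$ pairs are processed. Words $x<y$ conflict exactly when they reach distinct states $q,q'$ with $y\delta_{q,q'}\le w$, which can be tested in polynomial time. Finally, a nonempty red word conflicts with $\varepsilon$, so all red words are $\le w$. Thus only labels of words $\le w$ affect the result.

(b) Write $H=L^w$. In the constructed SFA, each red word leads to itself. By induction on its length, any word $z$ leads to a red word $\le z$.

Suppose that $H\ne L$, and let $x$ be the least word on which they differ. It is not red. Write $x=ucv$, where $u$ is its longest red prefix and $c$ is a letter. Let $(u,[a,b[,r)$ be the transition fired by $c$. As $uc$ is not red, $r<uc$. By minimality of $x$,
$$L(rv)=H(rv)=H(x)\ne L(x).\tag{1}$$
But $r$ does not conflict with $uc$, by step 1 if $c=a$ and by step 2 otherwise. Hence $x>w$.

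(c) We identify the three factors of $x=ucv$. Let $q,q',q''$ be the states of $\mathcal A_L$ reached by $u$, $uc$ and $r$.

Suppose that $\tau_q<u$. In the constructed SFA, $\tau_q$ leads to a red word $r_0<u$. When $u$ was colored, it conflicted with $r_0$. So some $z$ satisfies $uz\le w$ and $L(r_0z)\ne L(uz)$. However, (b) gives
$$L(uz)=L(\tau_qz)=H(\tau_qz)=H(r_0z)=L(r_0z).$$
Thus $u=\tau_q$.

Let $c'$ be the lower bound of the guard containing $c$ at $q$. Then $a\preceq c'\preceq c$, so $H$ and $L$ also differ on $uc'v$. Thus $c=c'$.

By (1), $v$ distinguishes $q'$ from $q''$, so $\delta=\delta_{q',q''}\le v$. The words $r\delta$ and $uc\delta$ have equal labels in $H$ and different labels in $L$. Since $r\delta\le rv<x$, the languages differ on $uc\delta$. Thus $v=\delta$. ∎

The **path** of $L$ starts with $H_0=\emptyset$. As long as $H_{i-1}\ne L$, let $w_i$ be the least word of the symmetric difference $H_{i-1}\triangle L$, and set $H_i=L^{w_i}$.

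For a word $w$, let $B_w$ consist of the words of length $|w|$ that are letterwise $\succeq w$. This language has an SFA with $O(|w|+1)$ transitions, and its least word is $w$. Put $\operatorname{next}(H,w)=(H\triangle B_w)^w$.

**Lemma 2.** *Let $|L|\le m$. The path of $L$ ends in $L$ after at most $m^2$ steps. For each $i\ge1$ on the path:*

- *$w_i\in CS(L)$ and $|H_i|\le m$;*
- *$H_i=\operatorname{next}(H_{i-1},w_i)$;*
- *the path of $H_i$ is $H_0,\dots,H_i$.*

*Proof.* If $\varepsilon\in L$, then $w_1=\varepsilon$. Otherwise $H_0=L^\varepsilon$. So by Lemma 1 the words $w_i$ increase strictly and lie in $CS(L)$, and $|H_i|\le m$. This also bounds the length of the path.

The language $H_{i-1}\triangle B_{w_i}$ agrees with $L$ on all words $\le w_i$, so Lemma 1(a) gives the second item. The language $H_i$ also agrees with $L$ on these words. By induction on $j\le i$, its path has the same words $w_j$ and languages $H_j$. ∎

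The languages therefore form a tree rooted at $\emptyset$. The **ancestors** of $L$ are the members of its path, including $L$. If $|L|\le m$, there are at most
$$R=m^2+1$$
of them, and they are computable in polynomial time. We store a language as its minimal SFA, with states numbered from $0$ in the order of their access words $\tau_q$.

### 3.2 Probes, Codes and Counters

A **probe** for a language $H$ of size at most $m$ reads every example once. It answers *none* if $H$ is consistent with all of them. Otherwise it answers the least misclassified word, or *long* if that word has length at least $2m$. A probe occupies $O(m)$ cells. It can be opened in the middle of a pass and closed at the same position in the next pass.

Given the answer of a probe, a **step** from $H$ acts as follows.

- If the answer is *none*, it returns $H$.
- If the answer is a word $w$, and $\operatorname{next}(H,w)$ is a child of $H$ of size at most $m$, it moves to that child.
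- Otherwise it gives up.

Call a stream **good for $L$** if $|L|\le m$ and the stream is labeled by $L$ and contains $CS(L)$. On such a stream, the probe for $H_{i-1}$ answers $w_i$, by Lemma 2. So successive steps from the root follow the path of $L$ and return $L$.

The word $\operatorname{code}(L)$ lists the transitions of $\mathcal A_L$, sorted by source and guard. The transition $(q,[a,b[,q')$ is written $a\,\mathtt 1^q\mathtt 0\,\mathtt 1^{q'}\mathtt 0\,e$, where $e\in\{\mathtt0,\mathtt1\}$ tells whether $q$ is final. This word determines $L$ and has length $O(|L|^2)$. With a buffer of $O(m^2)$ letters, the learner can recognize and decode the codes of languages of size at most $m$. A stream may contain many codes besides that of the target.

Finally, we use the algorithm of Misra and Gries [15]. It processes a sequence of at most $M$ items while storing $k$ items with counters. At all times, the counter of an item (zero if it is not stored) is at most its number of occurrences so far, and falls short of that number by at most $M/(k+1)$.

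### 3.3 The SSI Algorithm

Let $2\le p\le1+\lceil\log N\rceil$, and set
$$g=\lceil N^{1/(p-1)}\rceil,\qquad G=R^2g,\qquad \lambda_i=g^{p-i-1}/R\quad(1\le i<p).$$

> **Algorithm 2: SSI.**
> Start with $H=\emptyset$. At the start of each pass $i=1,\dots,p$, reset a Misra–Gries structure with $2G$ counters. Process each example as follows.
>
> 1. Give it to all open probes, and close those that have now read every example.
> 2. While a closed probe for $H$ is stored, perform the step from $H$.
> 3. Call the example **live** if $i<p$ and its word is $\operatorname{code}(L')$, where $|L'|\le m$ and $H$ is an ancestor of $L'$. In that case, insert every ancestor $J$ of $L'$ into the structure. Whenever the counter of some $J$ exceeds $\lambda_i/2$ for the first time in this pass, open a probe for $J$.
>
> At the end of pass $i$, discard the probes opened in pass $i-1$. Give up if nothing has been returned by the end of pass $p$.

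Probes are opened without waiting for the pass to end. This lets one pass both test the earlier candidates and count the remaining ones.

## 4 Properties of SSI

**Lemma 3.** *On any stream, pass $i<p$ has at most $g^{p-i}$ live examples and opens at most $2G$ probes. Once a language has been inserted more than $\lambda_i$ times in pass $i$, a probe for it has been opened in that pass.*

*Proof.* Suppose the bound on live examples holds for pass $i$. Then at most $Rg^{p-i}=G\lambda_i$ items are inserted, so every counter errs by less than $\lambda_i/2$. This gives the last assertion. Each probed language is inserted more than $\lambda_i/2$ times, so at most $2G$ probes are opened.

The bound on live examples holds for $i=1$, as $N\le g^{p-1}$. Assume it for pass $i$, with $i+1<p$. Fix a language $J$, and consider the examples that are live in pass $i+1$ while $H=J$. Let $j$ be the position of the last one.

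The hypothesis only moves down the tree. So all these examples were live in pass $i$, and each caused an insertion of $J$ at a position at most $j$. If there were more than $\lambda_i$ of them, a probe for $J$ would have been opened by position $j$ of pass $i$. It would be closed by position $j$ of pass $i+1$. Instruction 2 would then have left $J$ before instruction 3 was reached, a contradiction.

Since $H$ takes at most $R$ values, pass $i+1$ has at most $R\lambda_i=g^{p-i-1}$ live examples. ∎

**Theorem 1.** *For every $p\ge2$ there is a deterministic, sound, polynomial-time $p$-pass learner using $m^{O(1)}N^{1/(p-1)}$ cells, for which $CS(L)\cup\{\operatorname{code}(L)\}$ is a characteristic sample of each language $L$ of size at most $m$.*

*Proof.* We may lower $p$ to at most $1+\lceil\log N\rceil$, since $g=2$ at that value. Then $g^{p-1}\le2N^2$, so all counters and thresholds fit in cells. Run SSI. By Lemma 3 it stores $O(G)$ probes and counters, each taking $O(m)$ cells, together with $m^{O(1)}$ cells of working space. All its operations take polynomial time. It is sound because it returns a language only after a probe has answered *none*.

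Suppose the stream is good for $L$ and contains $\operatorname{code}(L)$. Then $H$ is always an ancestor of $L$, and no step gives up. Unless $L$ has already been returned, its code is live in pass $p-1$. As $\lambda_{p-1}=1/R<1$, a probe is opened in that pass for every ancestor of $L$. These probes are all closed during pass $p$, so instruction 2 returns $L$. ∎

With more passes, the extra word is unnecessary.

**Theorem 2.** *There is a deterministic, sound, polynomial-time $4m$-pass learner using $m^{O(1)}$ cells, for which $CS(L)$ is a characteristic sample of each language $L$ of size at most $m$.*

*Proof.* Keep a set $W$ of words, initially empty, and perform at most $2m$ rounds of two passes.

In the first pass, store the set $S_0$ of examples whose word is either $\varepsilon$, or a prefix of a word of $W$ followed by a suffix of a word of $W$. Simulate the steps from the root, evaluating probes on $S_0$ alone. In the second pass, run a probe on the whole stream for each of the at most $R$ visited nodes.

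If all answers agree with the simulation, return or give up as the simulation did. Otherwise take the first node at which they disagree. Its true answer is not *none*, because $S_0$ is part of the stream. Give up if it is *long*, and add it to $W$ otherwise. Give up after round $2m$. This learner is sound and meets the time and memory bounds.

Let the stream be good for $L$, and let $\mathcal A_L$ have $n$ states. There are at most $n-1$ distinct words $\delta_{q,q'}$. Indeed, list them in increasing order. Each separates two states that agree on all smaller words, so each strictly refines the partition of the states defined by its predecessors.

Up to the first disagreement, the simulation follows the path of $L$. So the word added to $W$ lies in $CS(L)$. It is not in $S_0$, since otherwise the two answers would agree. It therefore has the form $\tau_qa\,\delta_{q',q''}$, where either $\tau_qa$ was not yet a prefix of a word of $W$, or $\delta_{q',q''}$ was not yet a suffix of one. This happens at most $m+n-1<2m$ times. Hence some round has no disagreement, and that round returns $L$. ∎

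## 5 Lower Bounds

We divide a stream among players, who simulate the learner by announcing its memory. We first bound what such players can compute, and then show how they can produce a characteristic sample of a target that none of them knows.

### 5.1 Pointer Jumping

Let $d,h\ge2$, let $Y_j=[d]$ for $j<h$, and let $Y_h$ be a nonempty finite set. Consider independent random tables $F_j:[d]^{j-1}\to Y_j$, for $1\le j\le h$. Assume that the single entry of $F_1$ is uniform. For $j\ge2$ and each $u\in[d]^{j-2}$, assume that the $d$ entries $F_j(ui)$, $i\in[d]$, are independent and uniform. Define
$$y_j=F_j(y_1\cdots y_{j-1}).$$

Each table is given to one player, and consecutive tables go to different players. The players write on a common board in a fixed order, in $h$ phases. *The owner of $F_j$ is silent in phase $j$.* The last phase ends with a guess of $y_h$.

The next lemma is a variant of known pointer-jumping bounds and follows their method [2,13,16,17]. We include a proof because our last table will have repeated entries.

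**Lemma 4.** *If the first $h-1$ phases use $b$ bits in total, the guess is correct with probability at most $1/|Y_h|+(h-1)\sqrt{b/d}$, even with shared randomness.*

*Proof.* Fix the shared randomness. Let $Z_j$ consist of $y_1,\dots,y_{j-1}$ and the messages of the first $j-1$ phases. Let $Z_j^+$ also include the messages of phase $j$. Fixing either variable imposes a separate condition on each player's input, so the inputs remain independent.

Let $e_j$ be the expected total variation distance between the law of $y_j$ given $Z_j$ and the uniform law. Then $e_1=0$. Given $Z_j$, the value $y_j$ depends only on the input of the owner of $F_j$, while phase $j$ depends only on the other inputs. So $y_j$ has the same law given $Z_j^+$ as given $Z_j$. In particular, the guess succeeds with probability at most $1/|Y_h|+e_h$.

For $j<h$, put $V_i=F_{j+1}(y_1\cdots y_{j-1}i)$. Let $\gamma_i\in[0,1]$ be the distance from uniform of the law of $V_i$ given $Z_j^+$. Given $Z_j^+$, the value $y_j$ is independent of $(V_i)_i$, because they have different owners. Since $Z_{j+1}=(Z_j^+,y_j)$ and $y_{j+1}=V_{y_j}$,
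$$e_{j+1}=\mathbb E[\gamma_{y_j}]\le e_j+\frac1d\sum_i\mathbb E[\gamma_i].$$

Given only $y_1,\dots,y_{j-1}$, the $V_i$ are independent and uniform. The messages lower their joint entropy by at most $b$. Pinsker's inequality and subadditivity of the entropy $\mathrm H$ give
$$\sum_i\mathbb E[\gamma_i^2]\le\sum_i\bigl(\log|Y_{j+1}|-\mathrm H(V_i\mid Z_j^+)\bigr)\le b.$$
By the Cauchy–Schwarz inequality, $e_{j+1}\le e_j+\sqrt{b/d}$. ∎

### 5.2 Hiding a Characteristic Sample

Let $K\ge2$ be even. View the sequences over $[d]$ of length at most $K$ as a tree, and attach a set of words $C_u$ to each node $u$ other than the root. For a leaf $y$, define
$$\operatorname{dep}_y(w)=\max\{\,0\le j\le K: w\in C_{y_1}\cap C_{y_1y_2}\cap\dots\cap C_{y_1\cdots y_j}\},$$
where the empty intersection contains all words. Set
$$L_y=\{w:\operatorname{dep}_y(w)\text{ is odd}\}.$$

Suppose each $L_y$ has a sample $T(L_y)$ of at most $t$ words, labeled by $L_y$. The family $(C_u)$ is **isolating** if, for every leaf $y$ and every sibling $u$ of a node on the branch of $y$, no word of $T(L_y)$ lies in $C_u$.

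Take tables $F_1,\dots,F_K$ with independent uniform entries in $[d]$. They define a leaf $y=y_1\cdots y_K$. Give the even-numbered tables to Alice and the odd-numbered ones to Bob. A leaf $x$ **follows** a player if $x_j=F_j(x_1\cdots x_{j-1})$ for each table $F_j$ of that player. Without communicating, the players form two samples:

- $S_A$ consists of the *negative* examples of $T(L_x)$, for all $x$ following Alice;
- $S_B$ consists of the *positive* examples of $T(L_x)$, for all $x$ following Bob.

**Lemma 5.** *If the family is isolating, then $S_A\cup S_B$ has at most $2td^{K/2}$ examples, contains $T(L_y)$, and is labeled by $L_y$.*

*Proof.* Exactly $d^{K/2}$ leaves follow each player, and $y$ follows both. This proves the first two assertions.

Let $x\ne y$ be a leaf, and let $j$ be the length of their longest common prefix. By isolation, a word $w$ of $T(L_x)$ is not in $C_{y_1\cdots y_{j+1}}$. Hence
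$$\operatorname{dep}_y(w)=\min(\operatorname{dep}_x(w),j).$$
If $x$ follows Alice, its first difference from $y$ is at an odd position, so $j$ is even. A word of even depth for $x$ then has even depth for $y$. If $x$ follows Bob, then $j$ is odd, and a word of odd depth for $x$ has odd depth for $y$. ∎

It remains to construct isolating families with small automata. We choose them at random, using the fact that $T(L_y)$ depends only on the sets along the branch of $y$.

### 5.3 Optimality of SSI

For sound learners we arrange, in addition, that at each level but the last all the sets $C_u$ share a common pattern. The languages $L_y$ reveal too little of this pattern for their characteristic samples to use it. A third player uses it to write examples that test the last level of the target without knowing the earlier levels.

**Theorem 3.** *Fix a monotonic algebra with at least two letters. Let $p\ge2$, $t\ge1$, $N\ge3t\cdot2^{p-1}$ and $m\ge96p\lceil\log N\rceil$. Every sound $p$-pass learner that identifies the languages of size at most $m$ with $t$ examples uses at least*
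$$\frac{\lfloor(N/3t)^{1/(p-1)}\rfloor}{432\,p^3}$$
*bits.*

*Proof.* Fix characteristic samples $T(L)$ for the learner, and let it use $s$ bits. Put
$$d=\lfloor(N/3t)^{1/(p-1)}\rfloor\ge2,\qquad K=2p-2,\qquad k=24\lceil\log N\rceil.$$

*The targets.* Read a letter as the bit $0$ if it is $\prec\mathtt1$, and as the bit $1$ otherwise. Cut words into consecutive blocks of $k$ bits. Choose independently and uniformly:

- blocks $z_1,\dots,z_{K-1}$ and $\xi_1,\dots,\xi_d$ in $\{0,1\}^k$;
- a subset $J_u\subseteq[k]$ for each node $u$ of depth between $1$ and $K-1$.

For $u$ of depth $j<K$, let $C_u$ consist of the words whose $j$-th block is complete and agrees with $z_j$ on $J_u$. For a leaf $u$, let $C_u$ consist of the words whose $K$-th block is $\xi_{u_K}$.

An SFA for $L_y$ checks these conditions along a chain of $Kk$ states. A chain state is final when an odd number of blocks has been completed. At the first mismatch, or after block $K$, the run enters an accepting or rejecting sink, according to the parity of the number of blocks matched. Thus $|L_y|\le2Kk+2\le m$.

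*Isolation.* Fix a leaf $y$. Condition on $\xi_{y_K}$ and, for each node $v$ of depth $1\le j<K$ on its branch, on $J_v$ and on the restriction of $z_j$ to $J_v$. This determines $L_y$ and $T(L_y)$. Let $w$ be a word of $T(L_y)$, and let $u$ be a sibling of such a node $v$.

If $w$ has no complete $j$-th block, then $w\notin C_u$. Otherwise consider the positions outside $J_v$. Independently and with probability $1/4$, each belongs to $J_u$ and carries different bits in $z_j$ and in the $j$-th block of $w$. So $w\in C_u$ has conditional probability at most $(3/4)^{k-|J_v|}$. The average of this bound over $J_v$ is $(7/8)^k$, which is at most $N^{-4}$ because $(7/8)^6<1/2$. For a sibling of the leaf $y$, the probability is at most $2^{-k}\le N^{-4}$.

The number of choices of a leaf, a word of its sample and a sibling is at most
$$d^K\cdot t\cdot Kd=(td^{p-1})\cdot d^{p-1}\cdot K\cdot d\le(N/3)^4,$$
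using $K\le2^{p-1}$. So isolation fails with probability at most $1/81$. Two of the blocks $\xi_i$ coincide with probability at most $d^2N^{-4}\le1/9$. Fix a choice for which the family is isolating and the $\xi_i$ are distinct.

*The third player.* For $i\in[d]$, consider the word $\omega_i=z_1\cdots z_{K-1}\xi_i$ over $\{\mathtt0,\mathtt1\}$. For every leaf $y$, its depth is $K$ if $i=y_K$, and $K-1$ otherwise. Hence
$$\omega_i\in L_y\iff i\ne y_K.$$
Also, $\omega_i$ lies in $C_u$ for every node $u$ of depth 1. By isolation it occurs in no sample $T(L_x)$.

Give Carol a uniform vector $X\in\{0,1\}^d$, independent of the other tables, and view it as the table $F_{K+1}(u)=X_{u_K}$. She forms $S_C=\{(\omega_i,+):X_i=1\}$. The list $S_C,S_A,S_B$, in this order, is a stream of at most $d+2td^{p-1}\le N$ examples.

If $y_{K+1}=0$, then by Lemma 5 the stream is labeled by $L_y$ and contains $T(L_y)$. The learner returns $L_y$ with probability at least $2/3$. If $y_{K+1}=1$, then $L_y$ contradicts the stream. By soundness, it is returned with probability at most $1/3$.

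*The protocol.* Let $\mathsf C_i,\mathsf A_i,\mathsf B_i$ be the memory contents after the three parts of pass $i$. Each is computed and announced by the player holding that part. Group these messages into $K$ phases:
$$\mathsf C_1\mathsf A_1\mid\mathsf B_1\mathsf C_2\mid\mathsf A_2\mid\mathsf B_2\mathsf C_3\mid\cdots\mid\mathsf A_{p-1}\mid\mathsf B_{p-1}\mathsf C_p.$$
For $p=2$ only the first two groups are present. Bob is silent in odd phases and Alice in even phases.

In phase $K+1$, Carol is silent. Alice and Bob publish their tables, compute $y$, and finish the simulation. They guess $0$ exactly when the output recognizes $L_y$. This guess equals $y_{K+1}$ with probability at least $2/3$. Lemma 4, with $h=K+1$ and $b\le3ps$, gives
$$\frac23\le\frac12+2p\sqrt{3ps/d}.$$
Therefore $s\ge d/(432p^3)$. ∎

**Corollary 1.** *Fix $p\ge2$. Suppose that $m\ge96p\lceil\log N\rceil$ and $t\ge m^2+1$, and that $m$, $t$ and the bit length of letters are $(\log N)^{O(1)}$. The least memory of a sound $p$-pass learner identifying the languages of size at most $m$ with $t$ examples is $N^{1/(p-1)}$ bits, up to polylogarithmic factors.*

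*Proof.* Combine Theorems 1 and 3. ∎

### 5.4 Two-State Targets

Over the interval algebra the whole tree fits inside the alphabet. The size of the targets then no longer grows with $N$.

**Theorem 4.** *Let $p,t\ge1$ and $N\ge2t\cdot2^p$. Over the interval algebra, let $\mathcal C$ consist of the languages of two-state SFA with at most $8p+2$ transitions and finite endpoints at most $N^{8p}$. Every $p$-pass learner, sound or not, that identifies $\mathcal C$ with $t$ examples uses at least*
$$\frac{\lfloor(N/2t)^{1/p}\rfloor}{288\,p^3}$$
*bits.*

*Proof.* Fix the characteristic samples, and let the learner use $s$ bits. Put $d=\lfloor(N/2t)^{1/p}\rfloor\ge2$, $K=2p$ and $M=N^4$.

Give each non-root node an independent uniform digit in $\{0,\dots,M-1\}$. Let $I_u$ be the interval of integers in $[0,M^K[$ whose $K$-digit expansion in base $M$ begins with the digits along the branch to $u$. Let $C_u$ consist of the nonempty words whose last letter lies in $I_u$.

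The $K$ intervals along a branch cut $\mathbb N$ into at most $2K+1$ pieces. Membership in $L_y$ depends only on the piece containing the last letter, and $\varepsilon\notin L_y$. So $L_y$ has a two-state SFA with at most $2(2K+1)=8p+2$ transitions, and $L_y\in\mathcal C$.

The digits along the branch of $y$ determine $T(L_y)$ and are independent of the digit of any sibling $u$. So a given word of $T(L_y)$ lies in $C_u$ with probability at most $1/M$. There are at most $d^KtKd\le(N/2)^4$ such events. There are also at most $(N/2)^4$ pairs of siblings, each having equal digits with probability $1/M$. These probabilities sum to at most $1/8$. Fix an isolating family in which siblings have distinct digits.

Distinct leaves $x,y$ then give distinct languages. Indeed, let their longest common prefix have length $j$. Some one-letter word has depth exactly $j+1$ for $x$, and that word has depth $j$ for $y$.

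Alice and Bob run the learner on the stream $S_A,S_B$, which has at most $N$ examples. The first $K-1$ phases are
$$\mathsf A_1\mid\mathsf B_1\mid\cdots\mid\mathsf B_{p-1}\mid\mathsf A_p.$$
In phase $K$, Bob finishes the simulation. By Lemma 5 the output recognizes $L_y$ with probability at least $2/3$, and it then determines $y_K$. Lemma 4 gives
$$\frac23\le\frac1d+2p\sqrt{2ps/d}.$$
Since $d\ge2$, we obtain $s\ge d/(288p^3)$. ∎

Suppose that characteristic samples are polynomial in the bit size of the target, and fix $m$. Theorem 4 then applies with $t=(\log N)^{O(1)}$. Any $p\le(m-2)/8$ passes require $N^{1/p-o(1)}$ bits, on streams whose letters have polylogarithmic length. On such streams, the $4m$ passes of Theorem 2 need only polylogarithmic memory. So the number of passes needed for memory $N^{o(1)}$ is $\Theta(m)$.

Over a fixed finite alphabet, two passes suffice for every fixed $m$: store the examples of length less than $2m$, descend the tree using them, and verify the result.

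## 6 Comparison to Previous Results

The learners of [6,9] have unrestricted access to their sample. Theorem 2 keeps the identification guarantee of SAI, for least distinguishing words and a known size bound, with $m^{O(1)}$ cells. When it or SSI gives up, one can still store the sample in a further pass and call SAI.

Reproducing the output of SAI on all inputs is much more expensive. For nonempty sets $A,B\subseteq\mathbb N$, consider the sample
$$\{(0\cdot x,+):x\in A\}\cup\{(1\cdot x,-):x\in B\}.$$
If $A\cap B=\emptyset$, SAI promotes its first blue state without splitting, so its output ignores the first letter. Otherwise no consistent automaton ignores that letter. Set disjointness needs linear randomized communication [12], so reproducing SAI in $p$ passes takes $\Omega(N/p)$ bits.

The closest memory bound for automata that we know of is due to Flammarion *et al.* [7]. They show that identifying DFA in the limit from a single stream of positive examples requires memory exponential in the number of states. Here negative examples and repeated passes are available. Dupont [5] gives an incremental version of RPNI.

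Chen, Papadimitriou and Peng [4] use pointer chasing to prove multi-pass lower bounds for proper learning of a class built for that purpose. They also introduce a third player as a tester in their one-pass bound. In their reductions the adversary chooses all the data. Under Definition 1, the input must contain examples chosen by the learner's designer with full knowledge of the target. Isolating families and Lemma 5 remove this obstacle, and the common patterns of Section 5.3 raise the exponent from $1/p$ to the optimal $1/(p-1)$.

For the upper bound, Lemmas 1 and 2 rest on the least-counterexample method of [1,11,14], and shrinking the candidates by a fixed factor per pass goes back to Munro and Paterson [3]. SSI combines these ideas by counting the frequent ancestors of encoded automata.

## 7 Conclusion and Future Work

Small characteristic samples do not by themselves allow learning in small memory. For sound learners in the range of Corollary 1, the memory needed with $p\ge2$ passes is $N^{1/(p-1)}$ up to polylogarithmic factors, and no choice of samples in that range lowers it. We leave two questions open.

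1. Can Theorem 1 be obtained without the code word? Definition 1 permits this word, but it is unlikely to occur in natural data. Theorem 2 and both lower bounds do not depend on it.
2. What is the exact exponent over the interval algebra without soundness, or for a fixed size bound $m\ge8p+2$? Theorems 1 and 4 place it between $1/p$ and $1/(p-1)$.
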